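# Another Colorful Basis: A Dichotomy and Two Applications to Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a generalized colorful linear program in $\mathbb{R}^d$ that may use all but one point of each color class, and $d$ points in total. If its feasible region is a bounded polytope in general position, then the number of solutions is even. We classify the complexity of finding a second solution from a given one, for every class of simple polytopes that is closed under products. If all members are combinatorially products of simplices, the problem can be solved in strongly polynomial time. In every other case it is PPAD-complete.

We also study two problems on graphs. Finding another colorful flow in an acyclic outerplanar digraph is PPAD-complete, even if the given flow lives on a Hamilton path and takes only the values 2 and 3. In contrast, given a Hamilton path in an undirected graph with $n\ge 4$ vertices, another Hamilton path in the graph or in its complement can be found in $O(n^2)$ time. Thus Papadimitriou's problem AnotherHamiltonPath is polynomial for undirected graphs.

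## 1 Introduction

The octahedron lemma says that for $d+1$ pairs of points in general position in $\mathbb{R}^d$, an even number of the simplices with one vertex from each pair contain the origin. Meunier and Deza [12] asked how hard it is to find a second such simplex when one is given. This problem, AnotherColorfulSimplex (ACS), was shown to be PPAD-complete by Meunier and Sarrabezolles [14].

The lemma extends to *generalized colorful linear programming* (GCLP), which was introduced by Meunier, Mulzer, Sarrabezolles, and Stein [13] following Bárány and Onn [1]. Here we have color classes $C_1,\dots,C_k\subset\mathbb{Q}^d$, budgets $l_1,\dots,l_k$, and a point $\boldsymbol b$. A solution takes at most $l_i$ points from each $C_i$ and has $\boldsymbol b$ in its positive span. Points are labeled, so they may coincide. Let $A$ be the matrix with all points as columns, and let $P=\{\boldsymbol x\ge \boldsymbol 0 \mid A\boldsymbol x=\boldsymbol b\}$. The instance is in *general position* if $\boldsymbol b$ is not in the positive span of fewer than $d$ points.

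**Theorem 1 ([10, 17])** *Suppose that $l_i=|C_i|-1$ for all $i$, that $\sum_i l_i=d$, that $P$ is bounded, and that the instance is in general position. Then the number of solutions is even, and finding a second solution from a given one is in PPAD.*

We call this search problem AnotherColorfulBasis (ACB). For classes of size two, it is the cone version of ACS. In [10, 17], Theorem 1 is phrased for polytopes with colored facets. We recall the translation in Section 2.

Meunier et al. [13] set out to separate the easy colorful problems from the hard ones. When a solution is guaranteed by the colorful Carathéodory theorem, Hajiaghayi [8] has recently shown how to find it in expected polynomial time. Less is known when the guarantee comes from parity. The hardness proofs in [10, 14] start from Scarf's lemma or from bimatrix games, and they place the hard instance in the geometry of $P$. On the easy side, Casetti, Merschen, and von Stengel [4] handled dual cyclic polytopes. Meunier et al. [13] solved AnotherColorfulCycle (ACC), the case of ACS that asks for a second colorful cycle in a digraph with a colorful Hamilton cycle. They compared ACC with two problems for which no efficient algorithm was known: ACS itself, and Papadimitriou's AnotherHamiltonPath (AHP) [15].

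We take up both comparisons. The argument for ACC works whenever $P$ is combinatorially a product of simplices, and we prove that it covers every easy product-closed class of simple polytopes, unless PPAD is easy. Indeed, for *any* other fixed simple polytope $Q$, a pentagon for example, ACB is PPAD-complete on the powers of $Q$. The polytope then carries no information, and the whole difficulty lies in the coloring. As a consequence, a flow version of ACC is PPAD-complete, although its matrix is totally unimodular and all its numbers are at most 3.

For AHP on undirected graphs, we give a quadratic algorithm. This is in contrast to Smith, another Hamiltonicity problem from [15], which Liu [11] has recently proved PPA-complete. We do not classify degenerate polytopes, and we do not settle AHP for digraphs.

## 2 Another Colorful Basis

An instance of ACB has $d+k$ points. By general position, each vertex of $P$ has exactly $k$ zero coordinates. So $P$ is a simple $k$-dimensional polytope, and its facets are the nonempty sets $P\cap\{x_j=0\}$. Give each facet the color of its point. The solutions are then the *colorful vertices* of $P$, that is, the vertices whose $k$ facets have all $k$ colors.

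Conversely, take a rational simple $k$-polytope whose facets are colored with $k$ colors, together with a colorful vertex. Passing to slack variables turns it into an instance of ACB. We use this language from now on, and we identify affinely equivalent polytopes.

**Theorem 2** *Let $\mathcal Q$ be a class of rational simple polytopes that is closed under Cartesian products, and consider ACB restricted to $P\in\mathcal Q$. If every member of $\mathcal Q$ is combinatorially equivalent to a product of simplices, the problem can be solved in strongly polynomial time. Otherwise, it is PPAD-complete.*

We prove the hardness in Section 2.1. Section 2.2 gives the algorithm and shows that there is no third case.

### 2.1 Complexity

We first describe colored products of pentagons combinatorially. An *arbiter* has two *entries* $\alpha,\beta$ and three *exits* $\alpha',\beta',\mu$. It has five *states*:

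| used entries | none | $\alpha$ | $\beta$ | $\alpha,\beta$ | $\alpha,\beta$ |
|---|---|---|---|---|---|
| used exits | none | $\alpha'$ | $\beta'$ | $\alpha',\mu$ | $\beta',\mu$ |

One may think of tokens. A single token passes straight through. If two tokens arrive, one of them is deflected to $\mu$.

A *network* is a finite set of arbiters with a map $\operatorname{next}$ from the exits to the entries. A *run* assigns a state to each arbiter so that some entry is used and $\operatorname{next}$ restricts to a bijection from the used exits to the used entries.

**Lemma 3** *Let $Q$ be a fixed rational simple polytope that has a 2-face with at least five edges. Given a network with $N$ arbiters, one can construct in polynomial time an instance of ACB on $Q^N$ such that each of its other colorful vertices yields a run.*

**Proof.** Let $r=\dim Q$. The 2-face $\Gamma$ is the intersection of $r-2$ facets $H_1,\dots,H_{r-2}$. Its edges, in cyclic order, are cut out by distinct further facets $E_1,\dots,E_s$, where $s\ge5$.

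We take one factor $Q$ per arbiter. The colors are the $2N$ entries and $r-2$ private colors per factor, so there are $rN$ colors in all. In the factor of an arbiter, we color the facets as follows:

- $H_1,\dots,H_{r-2}$ get the private colors;
- $E_1$ gets $\alpha$, and $E_s$ gets $\beta$;
- $E_{s-1}$ gets $\operatorname{next}(\alpha')$, and $E_2$ gets $\operatorname{next}(\beta')$;
- all remaining facets get $\operatorname{next}(\mu)$.

The given colorful vertex is $\Gamma\cap E_s\cap E_1$ in every factor.

Consider another colorful vertex. Because of the private colors, it lies in $\Gamma^N$. In each factor it lies on two consecutive facets $E_j$. These have different colors, so they form one of the pairs
$$E_sE_1,\quad E_{s-1}E_s,\quad E_1E_2,\quad E_{s-2}E_{s-1},\quad E_2E_3 .$$
Assign to these pairs the five states, in the order of the table. Then the facets $E_j$ at the vertex carry the color $e$ for each unused entry $e$, and the color $\operatorname{next}(x)$ for each used exit $x$. Every color appears exactly once, so $\operatorname{next}$ maps the used exits bijectively to the used entries. Some entry is used, since the vertex is not the given one. $\square$

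Next, we show that networks can simulate three communicating processes. Each process has a straight-line *program*. Every instruction except the last defines a new bit $y$ from earlier bits of the same program, in one of three ways:

(a) $y:=1$;

(b) $y:=\neg(y_1\wedge y_2)$;

(c) if $y_1=1$, *visit* the *junction* $B$ and let $y$ be its answer; otherwise, $y:=0$.

The last instruction has the form

(d) if $y_1=1$, output 1; otherwise, if $y_2=1$, output 2; otherwise, output 3.

Each junction occurs in exactly two programs, once in each. An *execution* consists of a nonempty set $J\subseteq\{1,2,3\}$ of *present* processes and values for their bits. The values must obey the instructions and the following rule: a junction with one visitor answers 0, and a junction with two visitors answers 1 to at least one of them. The execution is *closed* if the map that sends each present process to its output is a permutation of $J$.

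**Lemma 4** *Given three programs, one can construct in polynomial time a network such that each of its runs yields a closed execution.*

**Proof.** *Junctions.* A junction between processes $p$ and $q$ consists of two arbiters. The first has entries $\alpha,\beta$ and exits $\alpha',\beta',\mu$. The second has entries $\gamma,\delta$ and exits $\gamma',\delta',\nu$. We set $\operatorname{next}(\alpha')=\gamma$ and $\operatorname{next}(\mu)=\delta$. No other exit will lead to $\gamma$ or $\delta$.

Process $p$ owns the entry $\alpha$ and the exits $\gamma'$ (answer 0) and $\delta'$ (answer 1). Process $q$ owns the entry $\beta$ and the exits $\beta'$ (answer 0) and $\nu$ (answer 1). In a run, the set of used exits among these four is

- empty, if neither $\alpha$ nor $\beta$ is used;
- $\{\gamma'\}$, if only $\alpha$ is used, and $\{\beta'\}$, if only $\beta$ is used;
- $\{\delta',\beta'\}$, $\{\gamma',\nu\}$, or $\{\delta',\nu\}$, if both are used.

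So each visitor uses exactly one of its own exits, and the answers obey the junction rule.

*Memory.* For each occurrence of a bit as an operand, we take one *memory arbiter*. It has a *write entry* $w$, a *read entry* $r$, and exits $w',r',\mu$.

The entries of an instruction are, in this order, the read entries of its operands, its junction entry if it has one, and the write entries of all occurrences of the bit that it defines. This orders the entries of each program linearly. The first one is the *start* of the program. In each memory arbiter, $w$ comes before $r$.

*Wiring.* To *assign 0* means to go to the first entry after the current instruction. To *assign 1* means to go there through all write entries of the instruction, in order and along their exits $w'$. We use subscripts for the arbiters of the operands $y_1,y_2$.

- Instruction (a) assigns 1.
- In (b), $\mu_1$ leads to $r_2$. The exits $r_1'$ and $r_2'$ assign 1, and $\mu_2$ assigns 0.
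- In (c), $r_1'$ assigns 0, and $\mu_1$ leads to the junction entry. The two junction exits of the process assign their answers.
- In (d), $r_1'$ leads to $r_2$. The exits $\mu_1,\mu_2,r_2'$ lead to the starts of programs $1,2,3$, respectively.

*Correctness.* Fix a run, and pair each used entry of a program with a used exit. A junction entry is paired with the used exit that its process owns. An entry of a memory arbiter is paired with its own primed exit if that exit is used, and with $\mu$ otherwise. Composing this pairing with $\operatorname{next}$ gives a permutation $\pi$ of the used entries of the programs.

By construction, $\pi(e)$ is either a start or a later entry of the same program. Hence, following $\pi$ backward from any used entry leads to the start of its program. So the used entries of a program, if there are any, form a single increasing chain that begins at its start. Let $J$ be the set of programs whose start is used. It is nonempty.

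Suppose that a write entry $w$ were paired with $\mu$. Then the read entry $r$ of the same arbiter would be used. But $\operatorname{next}(\mu)$ lies beyond $r$ or is a start, so the chain would miss $r$, a contradiction.

Thus each used $w$ is left through $w'$, and a used $r$ is left through $\mu$ exactly if $w$ is used. In other words, every read returns the value that was assigned. The chains therefore describe an execution. Each chain ends by moving to the start named by its output. Since $\pi$ is a permutation, the execution is closed. $\square$

It remains to write suitable programs. The link between wait-free computation and Sperner's lemma is due to Borowsky and Gafni [3], Herlihy and Shavit [9], and Saks and Zaharoglou [16]. We use it to obtain hardness. Our processes solve approximate agreement [7] with messages of constant size; see [6] for agreement with bounded registers.

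**Lemma 5** *Finding a closed execution of three given programs is PPAD-hard.*

**Proof.** Let $T_L=\{\boldsymbol x\in\mathbb Z_{\ge0}^3\mid x_1+x_2+x_3=2^L\}$. In 2D-Sperner, a circuit computes a coloring $\chi:T_L\to\{1,2,3\}$ with $x_{\chi(\boldsymbol x)}>0$ for all $\boldsymbol x$. The task is to find three points of different colors at pairwise $\ell_\infty$-distance 1. Chen and Deng [5] proved that this problem is PPAD-complete.

We need a rounding rule for vectors $\boldsymbol x\in\mathbb Q^3$ with integer coordinate sum. The fractional parts add up to some $t\in\{0,1,2\}$. We obtain $[\boldsymbol x]$ by rounding up the $t$ coordinates with the largest fractional parts, breaking ties by index, and rounding down the others. This preserves the sum and all integer coordinates, and $\|\boldsymbol x-[\boldsymbol x]\|_\infty\le 2/3$.

*The protocol.* Process $p$ keeps a position $\boldsymbol x^p$, initially the $p$th unit vector. There are $L+4$ *phases*. In each phase, all positions are doubled, and then six *rounds* follow. A round consists of *meetings* of the pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, in this order.

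If both $p$ and $q$ are present at their meeting, at least one of them moves to $[(\boldsymbol x^p+\boldsymbol x^q)/2]$. The other does the same or stays. If only one is present, it stays. At the end, $\boldsymbol x^p\in T_{L+4}$. Process $p$ computes $c_p=\chi([\boldsymbol x^p/16])$ and outputs $c_p+1$, where 4 is read as 1.

*The positions stay close.* Fix a coordinate. Let $[a,b]$ be the smallest interval that contains its values at the present processes. Meetings do not enlarge this interval. We claim that a round shrinks it if $b-a\ge7$.

A move changes the distance $h$ of a value from either endpoint to at least $\lfloor h/2\rfloor$, and each process moves at most twice per round. Suppose that after the round, $p$ has the value $a$ and $q$ has the value $b$. By symmetry, assume that $p$ moved when they met, and let $a+h$ be the value of $q$ just before that meeting. The final value of $p$ is at least $a+\lfloor h/4\rfloor$, so $h\le3$. The final value of $q$ is at most $b-\lfloor (b-a-h)/4\rfloor$, so $b-a-h\le3$. Hence $b-a\le6$, which proves the claim.

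By induction, the positions have pairwise distance at most 6 after each phase, and at most 12 at all times.

*Meetings from junctions.* For each meeting of $p<q$, we take a new junction $B_{\rho,\sigma}$ for all $\rho,\sigma\in(\mathbb Z/25\mathbb Z)^3$. Process $p$ visits those with $\rho\equiv\boldsymbol x^p$, and process $q$ visits those with $\sigma\equiv\boldsymbol x^q$.

If only one of them is present, it receives only zeros and stays. If both are present, exactly one junction has two visitors, and it answers 1 to at least one of them. A process that receives a 1 learns the other position modulo 25. The distance is at most 12, so this determines the position, and the process moves. By induction over the meetings, every execution follows the protocol. The remaining steps are local computations by circuits of polynomial size, so they can be written with instructions (a) and (b).

*Decoding.* Consider a closed execution. If $i\notin J$, the $i$th coordinate of every position is always 0. Therefore $c_p\in J$ for all $p\in J$. As $p\mapsto c_p+1$ permutes $J$, so does $p\mapsto c_p$, and $J+1=J$. Thus $J=\{1,2,3\}$, and $c_1,c_2,c_3$ are distinct. The integer points $[\boldsymbol x^p/16]$ have pairwise distance at most $6/16+4/3<2$, so they solve the instance of 2D-Sperner. $\square$

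By Lemmas 4 and 5, finding a run of a network is PPAD-hard. Together with Lemma 3 and Theorem 1, this gives the following.

**Theorem 6** *Let $Q$ be a fixed rational simple polytope that has a 2-face with at least five edges. Then ACB is PPAD-complete on the powers of $Q$.*

A pentagon is a dual cyclic polytope. So the easy case of [4] does not survive taking products, and the closure assumption in Theorem 2 is needed.

### 2.2 A Special Case

We now turn to the polytopes that Theorem 6 leaves out. The next fact is known [18]; we include a short proof.

**Lemma 7** *A simple polytope in which every 2-face is a triangle or a quadrilateral is combinatorially equivalent to a product of simplices.*

**Proof.** For a vertex $v$ and a facet $F\ni v$, let $f_v(F)$ be the new facet at the other end of the edge that leaves $F$ at $v$. The *groups* at $v$ are the sets $\{G\}\cup f_v^{-1}(G)$, for $G$ in the image of $f_v$.

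Let $w$ be the neighbor of $v$ that is reached by leaving $F$, and let $G=f_v(F)$. Then $f_w(G)=F$. For another facet $F'\ni v$, consider the 2-face spanned by the two edges that leave $F$ and $F'$ at $v$. If it is a triangle, then $f_v(F')=G$ and $f_w(F')=F$. If it is a quadrilateral, then $f_v(F')=f_w(F')\notin\{F,G\}$. Hence $v$ and $w$ have the same groups. As the graph of the polytope is connected, all vertices have the same groups.

So the groups partition the facets, and each vertex misses exactly one facet per group. Along an edge, the missed facet can be exchanged for any other facet of its group, so all such choices occur. These are the vertex–facet incidences of a product of simplices. $\square$

The algorithm is the argument for ACC from [13, Theorem 7], restated for polytopes.

**Theorem 8** *If $P$ is combinatorially equivalent to a product of simplices, ACB can be solved in strongly polynomial time.*

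**Proof.** Let $v$ be the given vertex, and let $F_i$ be its facet of color $i$. We find all facets $f_v(F_i)$ by ratio tests in the simplex tableau of $v$. Let $g(i)$ be the color of $f_v(F_i)$, and let $Z$ be a cycle of the map $g:[k]\to[k]$.

The facets $f_v(F_i)$, $i\in Z$, have distinct colors. So the facets $F_i$, $i\in Z$, belong to distinct factors. Replacing each of them by $f_v(F_i)$ therefore gives another vertex. It is colorful because $g(Z)=Z$. $\square$

**Proof of Theorem 2.** The first case is Theorem 8. In the second case, Lemma 7 gives some $Q\in\mathcal Q$ with a 2-face that has at least five edges. All powers of $Q$ are in $\mathcal Q$, so Theorem 6 gives hardness. Membership follows from Theorem 1. $\square$

## 3 Applications to Graphs

Our first problem is AnotherColorfulFlow. We are given a digraph on $v_0,\dots,v_n$ with the $n$ *path edges* $(v_{i-1},v_i)$ and $n$ *shortcuts* $(v_i,v_j)$, $i<j$. Parallel edges are allowed. Each of $n$ colors appears on one path edge and one shortcut. We are also given a flow $\boldsymbol q$ that is positive on the path edges and zero on the shortcuts. The task is to find a different nonnegative flow that has the same net outflow at each vertex and uses at most one edge of each color.

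If $\boldsymbol q$ is constant on the path, this is essentially ACC. Indeed, the ways to select one outgoing edge at each of $v_0,\dots,v_{n-1}$ are the vertices of a product of simplices. Theorem 8 finds a second colorful selection, and following it from $v_0$ gives a second colorful path to $v_n$. A second flow value makes the problem hard.

**Theorem 9** AnotherColorfulFlow *is PPAD-complete, even if the graph is outerplanar, each shortcut skips at most one vertex, and $\boldsymbol q$ takes only the values 2 and 3 on the path.*

**Proof.** The incidence vectors of the edges span an $n$-dimensional space, and their convex hull avoids the origin. So the problem is a case of the cone version of ACS, which is in PPAD also without general position [14].

For hardness, take a network. We concatenate the following pieces in any order.

- For each arbiter, take three consecutive path edges named $\alpha',\mu,\beta'$, with flow values $2,3,2$. A shortcut named $\alpha$ bypasses the first two, and a shortcut named $\beta$ bypasses the last two.
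- For each entry $e$, take a path edge $\hat e$ with flow value 2. For each exit $x$ with $\operatorname{next}(x)=e$, add a shortcut $\hat x$ parallel to $\hat e$.

The color classes are $\{x,\hat x\}$ for each exit $x$ and $\{e,\hat e\}$ for each entry $e$. Each piece is $K_4$ minus an edge or a bundle of parallel edges, so the graph is outerplanar.

A flow with the prescribed net outflows is determined by its values $z$ on the shortcuts. The path edges $\alpha',\mu,\beta'$, and $\hat e$ carry
$$2-z_\alpha,\qquad 3-z_\alpha-z_\beta,\qquad 2-z_\beta,\qquad 2-\sum_{\operatorname{next}(x)=e}z_{\hat x}.$$

Consider a colorful flow other than $\boldsymbol q$. Let $S$ be the set of entries $e$ with $z_e>0$, and let $X$ be the set of exits whose path edge carries no flow. In each arbiter:

- $\alpha'\in X$ implies $\alpha\in S$, and $\beta'\in X$ implies $\beta\in S$;
- $\mu\in X$ implies $\alpha,\beta\in S$;
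- $\alpha'$ and $\beta'$ are not both in $X$.

So each arbiter has at most as many exits in $X$ as it has entries in $S$.

By colorfulness, $z_{\hat x}>0$ implies $x\in X$. Some shortcut is used, so $S\neq\emptyset$. If $e\in S$, then $\hat e$ carries no flow, so $z_{\hat x}>0$ for some $x$ with $\operatorname{next}(x)=e$. Hence $S\subseteq\operatorname{next}(X)$, and $|S|\le|X|\le|S|$.

It follows that $\operatorname{next}$ maps $X$ bijectively onto $S$, and that equality holds in each arbiter. So every arbiter is in one of its five states, and we have a run. The theorem follows from Lemmas 4 and 5. $\square$

Our second problem is AHP. We are given an undirected graph $G$ with $n\ge4$ vertices and a Hamilton path $v_1\dots v_n$. We want a different Hamilton path in $G$, or any Hamilton path in the complement $\bar G$. A path is identified with its reversal.

The algorithm does not follow the parity argument. If no local exchange gives a new path in $G$, we show that the given path lies in the Bondy–Chvátal closure [2] of $\bar G$. A direct degree count falls short of the closure condition by one. We find a single edge that meets the condition, and let the gain spread along the path.

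**Theorem 10** *For undirected graphs with $n\ge4$ vertices,* AnotherHamiltonPath *can be solved in $O(n^2)$ time.*

**Proof.** Add a vertex $v_0$ that is adjacent to all other vertices, both to $G$ and to $\bar G$. Call the resulting graphs $G^+$ and $\bar G^+$. Their Hamilton cycles correspond bijectively to the Hamilton paths of $G$ and $\bar G$. Every pair of distinct vertices that is not an edge of $G^+$ is an edge of $\bar G$.

Take indices modulo $n+1$. Let $e_i=v_iv_{i+1}$, and let $H$ be the cycle $e_0,\dots,e_n$. For $1\le i\le n-1$, set
$$D_i=\deg_{\bar G}(v_i)+\deg_{\bar G}(v_{i+1}).$$

*Step 1: all $D_i$ are at least $n-2$.* Suppose that $e_i$ and $e_j$ are disjoint and that $v_iv_j$ and $v_{i+1}v_{j+1}$ are both in $G^+$. Exchanging the first two edges for the last two gives another Hamilton cycle of $G^+$, and we are done. So assume that there is no such pair.

Each $e_i$ is disjoint from $n-2$ edges $e_j$. For each of them, $v_iv_j$ or $v_{i+1}v_{j+1}$ is in $\bar G$. Thus $D_i\ge n-2$.

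*Step 2: some $D_m$ is at least $n-1$.* Call disjoint edges $e_i,e_j$ *linked* if $v_iv_{j+1}$ and $v_{i+1}v_j$ are both in $G^+$. We look for an edge $e_m$, $1\le m\le n-1$, that is not linked to any edge.

If there are no linked pairs, take $m=1$. Otherwise, choose a linked pair with $0\le i<j\le n$ and $j-i$ minimum, and take $m=i+1$. Suppose that $e_m$ is linked to some $e_t$. By disjointness and minimality, $t\notin\{i,\dots,j\}$. Then
$$(v_{t+1},\dots,v_i),\ (v_{j+1},\dots,v_t),\ (v_{i+2},\dots,v_j),\ (v_{i+1})$$
is a Hamilton cycle of $G^+$. It is not $H$ traversed forward, since $v_i$ is followed by $v_{j+1}$. It is not $H$ traversed backward, since $n+1\ge5$ and so one of the four segments contains a forward step of $H$. In this case we are done.

So assume that $e_m$ is not linked to any edge. For each of the $n-2$ edges $e_t$ disjoint from $e_m$, one of $v_mv_{t+1}$ and $v_{m+1}v_t$ is in $\bar G$. In addition, Step 1 for the pair $e_{m-1},e_{m+1}$ shows that one of $v_{m-1}v_{m+1}$ and $v_mv_{m+2}$ is in $\bar G$. Neither of these two pairs has been counted. Thus $D_m\ge n-1$.

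*Step 3: a Hamilton cycle in $\bar G^+$.* Let $f_1,\dots,f_{n-1}$ be the sequence
$$e_m,\ e_{m+1},\ \dots,\ e_{n-1},\ e_{m-1},\ \dots,\ e_1 .$$
Set $R_0=\bar G^+$ and $R_s=R_{s-1}+f_s$.

The endpoints of $f_s$ have degree sum at least $n+1$ in $R_{s-1}$. For $s=1$, the sum is $D_m+2$. For $s>1$, the edge $f_s$ shares a vertex with an edge added earlier, so the sum is at least $(n-2)+2+1$.

The graph $R_{n-1}$ contains $H$. For $s=n-1,\dots,1$, we turn a Hamilton cycle of $R_s$ into one of $R_{s-1}$, as in [2]. If the cycle avoids $f_s$, we keep it. Otherwise, deleting $f_s$ leaves a path $w_1\dots w_{n+1}$ in $R_{s-1}$. The sets
$$\{h \mid w_1w_{h+1}\in R_{s-1}\}\quad\text{and}\quad\{h\mid w_hw_{n+1}\in R_{s-1}\}$$
lie in $[n]$ and have total size at least $n+1$. For a common element $h$, the sequence $w_1,\dots,w_h,w_{n+1},w_n,\dots,w_{h+1}$ is a Hamilton cycle of $R_{s-1}$. In the end, we obtain a Hamilton cycle of $\bar G^+$.

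Steps 1 and 2 inspect $O(n^2)$ pairs, and Step 3 has $n-1$ iterations of $O(n)$ time each. $\square$
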